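# Multiplication of clustered 0-1 matrices via a growing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson, Kowaluk, Lingas and Persson bounded the deterministic time needed to multiply two rectangular 0-1 matrices in terms of the optimal Hamming $\ell$-center radius of the rows of the first matrix, or the $k$-center radius of the columns of the second. We give a short, self-contained proof of their bound that uses neither an approximation algorithm for $k$-center clustering nor a spanning tree. The algorithm is a single loop, run on both sides. It is not told $\ell$ or $k$, and it meets the bound for all their values at once. We also rederive their bounds for approximate products and single-entry queries, halving the additive error in the deterministic case. That part takes $\ell$ and $k$ as input and retains Gonzalez's farthest-point rule.

**Keywords:** arithmetic matrix multiplication, clustering, Hamming space

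## 1 Introduction

The arithmetic product of two 0-1 matrices counts the witnesses of their Boolean product. Algebraic algorithms compute it in subcubic time, but the asymptotically fastest ones are impractical. This motivates elementary methods for structured inputs, such as matrices with many similar rows.

Björklund and Lingas [4] observed that if two rows of $A$ are close in Hamming distance, then one of the corresponding rows of $AB$ is cheap to obtain from the other. They performed such updates along an approximate minimum spanning tree of the rows. Their method has been refined and applied in [2, 7, 13, 15]. It relies on a randomized construction of the tree and loses logarithmic factors.

Arslan and Chidri [3] gave a deterministic alternative for square Boolean matrices. They cluster the rows and columns with Gonzalez's 2-approximation algorithm for the $k$-center problem [8], multiply the centers, and correct the result.

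Jansson, Kowaluk, Lingas and Persson [12] extended this approach to the arithmetic product of rectangular matrices. They proved their bound for the exact product in two ways. The first proof turns Gonzalez's clustering into a spanning tree and traverses the tree. The second uses the clustering to build an approximate product, converts that into a data structure, and queries every entry. In both, the number of clusters is an input.

### 1.1 Our contributions

Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$. Write $\lambda_\ell(A)$ for the optimal $\ell$-center radius of the rows of $A$, and $\lambda_k(B^\top)$ for the optimal $k$-center radius of the columns of $B$.

Our main contribution is a new proof of the exact multiplication theorem [12, Theorem 1 and Corollary 1]: the product $AB$ can be computed deterministically in time

$$
O\Big(pr+\min\big\{\ell q(p+r)+pr\,\lambda_\ell(A),\;\; kq(p+r)+pr\,\lambda_k(B^\top)\big\}\Big). \tag{1}
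$$

The entire proof consists of Lemma 1 and Section 3, and it invokes no outside result. A single execution satisfies (1) for every $\ell$ and $k$, so the search over parameter values discussed in [12, Section 6] is unnecessary.

We also give short proofs of the remaining theorems of [12], for given $\ell$ and $k$.

1. In the time bounds of [12, Theorem 2], we deterministically approximate all entries of $AB$ with additive error at most $\lambda_\ell(A)$ or $\lambda_k(B^\top)$, respectively. This is half the error obtained there.
2. In the randomized approximation of [12, Theorem 3], the error, which holds with high probability, drops from $(2+\epsilon)(\lambda_\ell(A)+\lambda_k(B^\top))$ to $2(\lambda_\ell(A)+\lambda_k(B^\top))$. The factors $1/\epsilon^2$ disappear from the time bound.
3. We recover the query bounds of [12, Theorems 4 and 5] and the randomized exact bound of [12, Corollary 2].

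These three items follow the strategy of [12, 14]. For them we claim a compact derivation and better error bounds, not a new method.

### 1.2 Techniques

The earlier proofs of (1) control the number of clusters and the radius separately, which is why they solve a $k$-center problem. But (1) depends only on a weighted sum of these two quantities, and the sum is easier to control.

We scan the rows and keep some of them as *leaders*. A row that lies within a threshold distance of a leader is handled by the update of [4], and any other row becomes a leader. This is the classical leader algorithm, see Hartigan [9]. The new ingredient is to make the threshold *proportional to the current number of leaders*. The costs of searching, multiplying and updating are then all governed by one number, which the pigeonhole principle bounds.

Such pigeonhole arguments are standard in $k$-center clustering [8, 10]. Charikar, Chekuri, Feder and Motwani [6] also raise a threshold during a scan. They raise it geometrically and merge clusters to respect a prescribed $k$, whereas we never merge clusters or revisit a decision.

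### 1.3 Article organization

Section 2 fixes the notation. Section 3 proves (1). Sections 4 and 5 treat approximate products and queries, and Section 6 notes some extensions.

## 2 Preliminaries

We work on a unit-cost RAM and write $[n]=\{1,\dots,n\}$. For 0-1 vectors $u,v$, we denote by $u\cdot v$ their inner product, by $|u|$ the number of ones in $u$, and by $\mathrm{ham}(u,v)$ the number of positions where they differ. The $h$-th row of $B$ is $B_{h*}$.

For a 0-1 matrix $M$ with $q$ columns, $\lambda_\ell(M)$ is the least $\lambda$ such that the rows of $M$ can be covered by $\ell$ Hamming balls of radius $\lambda$ with centers in $\{0,1\}^q$. Thus $\lambda_\ell(A)$ and $\lambda_k(B^\top)$ are the quantities called $\lambda(A,\ell,row)$ and $\lambda(B,k,col)$ in [12].

**Lemma 1.** *Any list of $\ell+1$ rows of $M$, repetitions allowed, has two members at Hamming distance at most $2\lambda_\ell(M)$.*

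*Proof.* Two members lie in the same ball of an optimal cover. Apply the triangle inequality. ∎

## 3 A threshold algorithm for the exact product

> **procedure** $LEAD(A,B)$
>
> *Input:* 0-1 matrices $A$ and $B$ of sizes $p\times q$ and $q\times r$.
>
> *Output:* The rows of $AB$.
>
> Let $w=q/p+q/r$, and let $S$ be an empty list. For each row $a$ of $A$ in turn:
>
> 1. If some $x\in S$ satisfies $\mathrm{ham}(a,x)\le w|S|$, output $aB=xB+\sum_{h:\,a_h\ne x_h}(a_h-x_h)B_{h*}$.
> 2. Otherwise, compute $aB$ directly, output and store it, and append $a$ to $S$.

**Lemma 2.** *$LEAD(A,B)$ computes $AB$. For every $\ell\in[p]$, its running time is $O(pr+\ell q(p+r)+pr\,\lambda_\ell(A))$.*

*Proof.* The output is correct by linearity. Let $T$ be the final length of $S$. Comparing the rows with the members of $S$ takes $O(pqT)$ time in total. The direct products take $O(qrT)$ time, and the updates take $O(pr(1+wT))$ time. Since $pq+qr=prw$, the running time is $O(pr(1+wT))$. It therefore suffices to show that

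$$
wT\le w\ell+2\lambda_\ell(A).
$$

This is clear if $T\le\ell$. Otherwise, by Lemma 1, two of the last $\ell+1$ members of $S$ are at distance at most $2\lambda_\ell(A)$. When the later one was examined, $S$ contained the earlier one and had length at least $T-\ell$. The test in Step 1 failed, so $w(T-\ell)<2\lambda_\ell(A)$. ∎

**Theorem 1.** *There is a deterministic algorithm that, given only 0-1 matrices $A$ and $B$ of sizes $p\times q$ and $q\times r$, computes $AB$ within the time bound (1) for all $\ell\in[p]$ and $k\in[r]$ simultaneously.*

*Proof.* The call $LEAD(B^\top,A^\top)$ computes $(AB)^\top$. Interleave it with $LEAD(A,B)$ until one of the two finishes, and apply Lemma 2 to each. ∎

## 4 Approximate products

The time bounds in this section have no term $pr\lambda_\ell(A)$ to pay for surplus leaders. We therefore choose representatives by Gonzalez's rule [8], allowing inexact distances as in [14].

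**Lemma 3.** *Let $M$ be a 0-1 matrix with $n$ rows and let $\ell\in[n]$. Let $\delta$ be a symmetric function on pairs of rows with $\mathrm{ham}\le\delta\le c\cdot\mathrm{ham}$. With $O(n\ell)$ evaluations of $\delta$ and $O(n\ell)$ further time, one can select at most $\ell$ rows and assign one of them, $\bar v$, to each row $v$ so that $\mathrm{ham}(v,\bar v)\le 2c\lambda_\ell(M)$.*

*Proof.* Let $x_1$ be any row. For $t=1,\dots,\ell$, put $g_t(v)=\min_{s\le t}\delta(v,x_s)$ and let $x_{t+1}$ be a row maximizing $g_t$. Each round needs $n$ new evaluations. Let $\bar v\in\{x_1,\dots,x_\ell\}$ attain the minimum in $g_\ell(v)$, and put $\rho=g_\ell(x_{\ell+1})$. Then $\mathrm{ham}(v,\bar v)\le\rho$ for all $v$. For $s\le t\le\ell$,

$$
\delta(x_{t+1},x_s)\ge g_t(x_{t+1})\ge g_t(x_{\ell+1})\ge\rho .
$$

Lemma 1 applied to $x_1,\dots,x_{\ell+1}$ now gives $\rho\le 2c\lambda_\ell(M)$. ∎

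In the randomized case, the choice $c=2$ will suffice. It is provided by the estimator of Alon, Matias and Szegedy [1], whose proof we include. Fix any constant $\beta\ge1$. The constants hidden in the randomized time bounds depend on it.

**Lemma 4.** *An $n\times q$ 0-1 matrix with $n\ge2$ can be preprocessed in $O(nq\log n)$ time to give a symmetric function $\delta$ on pairs of rows, computable in $O(\log n)$ time. With probability at least $1-n^{-\beta}$, it satisfies $\mathrm{ham}\le\delta\le2\cdot\mathrm{ham}$ on all pairs.*

*Proof.* Let $m$ be the least odd integer with $m\ge8(\beta+2)\ln n$. Draw $m$ groups of $72$ vectors $\sigma\in\{-1,1\}^q$, uniformly and independently, and store $\sigma\cdot v$ for every $\sigma$ and every row $v$. To evaluate $\delta(u,v)$, average $(\sigma\cdot u-\sigma\cdot v)^2$ over each group and return $3/2$ times the median of the averages. This takes $O(m)$ time with linear-time selection [5].

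Let $d=\mathrm{ham}(u,v)$. If $d=0$, then $\delta(u,v)=0$. Otherwise $\sigma\cdot(u-v)$ is a sum of $d$ independent signs, so its square has mean $d$ and variance $2d(d-1)$. By Chebyshev's inequality, a group average falls outside $[2d/3,4d/3]$ with probability at most $(2d^2/72)/(d/3)^2=1/4$. The median falls outside only if more than half of the averages do. By Hoeffding's inequality [11], this has probability at most $e^{-m/8}\le n^{-\beta-2}$. Take a union bound over the pairs. ∎

A *representative table* assigns a 0-1 vector $\bar a$ to each row $a$ of $A$ and a 0-1 vector $\bar b$ to each column $b$ of $B$, with constant-time access to all the products $\bar a\cdot\bar b$. Its *radius* is

$$
R=\max_a\mathrm{ham}(a,\bar a)+\max_b\mathrm{ham}(b,\bar b).
$$

Below, *w.h.p.* means with failure probability at most $p^{-\beta}+r^{-\beta}$. If $p=1$ or $r=1$, the single row or column represents itself and the corresponding term is dropped. Put

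$$
\tau=p(q+\ell)\log p+r(q+k)\log r+\ell qk .
$$

**Lemma 5.** *Given $\ell\in[p]$ and $k\in[r]$, a representative table can be built in each of the following ways:*

1. *deterministically in $O(\ell q(p+r))$ time, with $R\le2\lambda_\ell(A)$;*
2. *deterministically in $O(kq(p+r))$ time, with $R\le2\lambda_k(B^\top)$;*
3. *by a randomized algorithm in $O(\tau)$ time, with $R\le4(\lambda_\ell(A)+\lambda_k(B^\top))$ w.h.p.*

*Proof.* For the first way, apply Lemma 3 to $A$ with $\delta=\mathrm{ham}$, put $\bar b=b$, and compute the at most $\ell r$ inner products directly. The second way is symmetric. For the third, apply Lemma 3 to both $A$ and $B^\top$ with the functions from Lemma 4, and compute the at most $\ell k$ inner products directly. ∎

In [12], the entry $a\cdot b$ is estimated by $\bar a\cdot\bar b$, with error at most $R$. We halve this by estimating the Hamming distance instead and converting back, using the identity $2\,a\cdot b=|a|+|b|-\mathrm{ham}(a,b)$, which also underlies [13].

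**Theorem 2.** *Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$. Given $\ell\in[p]$ and $k\in[r]$, all entries of $AB$ can be approximated with additive error at most:*

1. *$\lambda_\ell(A)$, deterministically in $O(\ell q(p+r)+pr)$ time;*
2. *$\lambda_k(B^\top)$, deterministically in $O(kq(p+r)+pr)$ time;*
3. *$2(\lambda_\ell(A)+\lambda_k(B^\top))$ w.h.p., by a randomized algorithm in $O(\tau+pr)$ time.*

*Proof.* Build the corresponding table of Lemma 5. For a row $a$ and a column $b$, output

$$
\bar a\cdot\bar b+\tfrac12\big(|a|-|\bar a|+|b|-|\bar b|\big)=\tfrac12\big(|a|+|b|-\mathrm{ham}(\bar a,\bar b)\big).
$$

Counting the ones takes $O(pq+qr)$ time, which each bound absorbs, and then each entry takes constant time. The error equals $\frac12|\mathrm{ham}(a,b)-\mathrm{ham}(\bar a,\bar b)|$, which is at most $R/2$ by the triangle inequality. ∎

## 5 Single-entry queries

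**Theorem 3.** *Let $A$ and $B$ be 0-1 matrices of sizes $p\times q$ and $q\times r$. Given $\ell\in[p]$ and $k\in[r]$, they can be preprocessed so that any entry of $AB$ is reported exactly in time:*

1. *$O(1+\lambda_\ell(A))$, after deterministic preprocessing in $O(\ell q(p+r))$ time;*
2. *$O(1+\lambda_k(B^\top))$, after deterministic preprocessing in $O(kq(p+r))$ time;*
3. *$O(1+\lambda_\ell(A)+\lambda_k(B^\top))$ w.h.p., after randomized preprocessing in $O(\tau)$ time.*

*Proof.* Build the corresponding table of Lemma 5. In $O(pq+qr)$ further time, list the positions where each row and each column differs from its representative. Answer a query by

$$
a\cdot b=\bar a\cdot\bar b+(a-\bar a)\cdot b+\bar a\cdot(b-\bar b). \tag{2}
$$

The first term is in the table. The other two are sums over lists of total length at most $R$. ∎

The last term of (2) must use $\bar a$. The randomized query described before Theorem 5 in [12] uses $a$ there, which adds the spurious term $(a-\bar a)\cdot(b-\bar b)$. Equation (2) repairs this without affecting the stated bounds.

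Querying all $pr$ entries gives the following.

**Corollary 1.** *Under the assumptions of Theorem 3, a randomized algorithm computes $AB$ exactly, in time $O\big(\tau+pr(1+\lambda_\ell(A)+\lambda_k(B^\top))\big)$ w.h.p.*

## 6 Potential extensions

The proof of Lemma 2 never uses that the entries are zeros and ones. It holds over any ring with unit-cost arithmetic and equality tests, with the centers taken over that ring. Moreover, if $B$ and $p$ are known in advance, $LEAD(A,B)$ can output each row of the product before reading the next row of $A$.

Outliers require no change to the algorithm. Suppose that all but $z$ rows of $A$ lie within distance $\rho$ of $\ell$ centers, where $\ell+z\le p$. Then $\lambda_{\ell+z}(A)\le\rho$, so the same execution takes $O(pr+(\ell+z)q(p+r)+pr\rho)$ time.

The authors of [12] point out that $k$-median clustering would be a natural objective for exact multiplication. We do not know whether an equally simple deterministic loop achieves (1) with the maximum distance to a center replaced by the average distance.
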